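# Learning Halfspaces from Distributed Data with $\tilde O(d^{6/5})$ Bits of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold labeled points in $\mathbb R^d$ that are jointly separable with margin $\gamma$, and must agree on a classifier that is correct on all of them. Known protocols either exchange about $d$ examples, and hence about $d^2$ bits, or have a cost that grows polynomially in $1/\gamma$. We show that the quadratic cost is not necessary. We give a randomized protocol that sends $d^{6/5}\,\mathrm{polylog}(nd/\gamma)$ bits on $n$ points, with no assumption on their distribution or on how they are split. The protocol rests on a dichotomy. If the covariance matrices of the two parties differ, their Cholesky factors yield a useful quadratic hypothesis. If they nearly agree, each party can use its own covariance to decode the other's messages, and a least-squares problem can be solved coarsely with far fewer than $d$ bits. The classifier is determined by the transcript, so the result extends to distribution-free PAC learning and to more than two parties.

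## I. Introduction

Consider the problem of classifying $n$ labeled points $(x_i,y_i)$, with $x_i$ in the unit ball $\mathbb B\subset\mathbb R^d$ and $y_i\in\{-1,1\}$, under the promise that some unit vector $w^*$ satisfies
$$y_i\langle w^*,x_i\rangle\ge\gamma,\qquad i=1,\dots,n. \tag{1}$$
The points are divided arbitrarily between Alice and Bob, who want to agree on a correct classifier using few bits of communication. We are mainly interested in margins that are an arbitrary inverse polynomial in $d$. This covers, for instance, all halfspaces on the Boolean cube with polynomially bounded integer weights.

This model was studied by Balcan, Blum, Fine and Mansour [1] and by Daumé III, Phillips, Saha and Venkatasubramanian [2]. Their boosting protocols exchange $d$ examples up to logarithmic factors, which is about $d^2$ bits. Kane, Livni, Moran and Yehudayoff [3] developed a general theory in which an example has unit cost. The closest result on bits is due to Braverman, Kol, Moran and Saxena [4]. They showed that about $d\log N$ bits suffice when the points come from a known domain of size $N$, and that some domains require this many. On the Boolean cube their upper bound is again quadratic. Their lower bound places no restriction on the margin.

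Other approaches do not remove the quadratic cost. General protocols for distributed linear programming send at least $d^2$ bits [5], [6]. The perceptron and its accelerated versions exchange a number of vectors that grows polynomially in $1/\gamma$ [1], [7]. One-pass algorithms that output a linear separator provably need $\Omega(d^2)$ bits of memory [8]. Yet a separator satisfying (1) can be written down with $O(d\log(2/\gamma))$ bits. To our knowledge, these works leave open whether interaction allows subquadratic communication at every inverse-polynomial margin.

We prove that it does. We combine several known tools: boosting [9], [10], outlier removal [11], spectral filtering [12], [13], the sampling protocol of Braverman and Rao [14], and an accelerated proximal method [15], [16]. Our rescaling of individual points is related to Chubanov's method [17] and to the trade-off between energy and congestion in [18]. The main new step is to turn the overhead of the sampling protocol into progress for boosting.

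### Our Contributions

1. We give a two-party protocol that finds a classifier consistent with any sample satisfying (1), using $d^{6/5}\,\mathrm{polylog}(nd/\gamma)$ bits.

2. We show that a single discrepancy $J$ between the parties' covariance matrices controls two things. A quadratic hypothesis decreases the squared loss by about $J/d$, and a coarse least-squares solve has an overhead of about $J$ bits.

3. We obtain the same dependence on $d$ for distribution-free PAC learning with a margin, and for any fixed number of parties.

The classifier is not itself a halfspace, and local computation is not charged. We do not prove that the exponent $6/5$ is optimal.

## II. Preliminaries and Notation

### A. Notation and Communication Model

The parties know $n,d,\gamma$, share a source of randomness, and have unlimited local computation. An object is *public* if it is determined by the transcript alone.

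Let $\Lambda=\ln(4nd/\gamma)$. The notation $\tilde O$ hides factors polynomial in $\Lambda$. *With high probability* means with failure probability at most $e^{-K\Lambda}$, where the constant $K$ can be made as large as we like at a constant factor in cost. Expected costs are counted up to the first such failure. We write
$$\mathrm{soft}_r(t)=\mathrm{sign}(t)\max\{|t|-r,0\},\qquad \mathrm{clip}(t)=t-\mathrm{soft}_1(t).$$

To *compare* a sum $X=X_A+X_B$ with a threshold $\tau>0$, the parties exchange their summands to accuracy $\tau/4$. They accept if the rounded sum is at least $3\tau/2$. Acceptance implies $X\ge\tau$, and rejection implies $X<2\tau$. Every comparison below costs $\tilde O(1)$ bits.

### B. Weak Hypotheses

The general problem reduces to the case in which Alice holds only positive points and Bob only negative points (Section VI-B). We assume this case unless stated otherwise.

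Fix weights $\pi_i>0$ of total mass in $[\frac12,1]$, each known to the owner of the point. For $N\subseteq\mathbb B$, let $\pi_A(N)$ and $\pi_B(N)$ be the weights of Alice's and Bob's points in $N$, and let $\pi(N)$ be their sum. The *edge* of $F:\mathbb B\to[-1,1]$ is $\sum_i\pi_iy_iF(x_i)$. Our main task is to find a public function with a constant edge.

We use the parameters
$$c=2^{-10},\quad \nu=\frac{\gamma^2}{128},\quad \lambda=\frac{\nu^2}{d},\quad R=\max\Big\{\frac{12}{c^2},\big\lceil (Cd)^{1/5}\big\rceil\Big\},\quad \kappa=\frac{c^2}{300R},$$
where $C=O(\Lambda^3)$ is fixed in the proof of Lemma 1.

### C. Definitions

**Definition 1 (System).** Let $F:\mathbb B\to[-1,1]$ and $a:\mathbb B\to\mathbb B$ be public. Their *system* consists of the following weighted points.

- Each sample point with $|F(x_i)|\le\frac12$ appears with feature $a_i=a(x_i)$, label $y_i$ and weight $\omega_i=\pi_i(1-y_iF(x_i))$. Note that $\pi_i/2\le\omega_i\le2\pi_i$.
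- Each party also holds $d$ auxiliary points, with features $\nu e_1,\dots,\nu e_d$, label $0$ and weight $1/d$.

The total weight is at most $4$. For vectors indexed by the points of the system, let
$$\langle\xi,\xi'\rangle=\sum_i\omega_i\xi_i\xi_i',\qquad \|\xi\|^2=\langle\xi,\xi\rangle,\qquad \|\xi\|_1=\sum_i\omega_i|\xi_i|.$$
On $\mathbb R^d$, the inner product and norm are Euclidean. A function $f$ on $\mathbb R^d$ is identified with the vector $(f(a_i))_i$.

Let $H_A$ and $H_B$ be the sums of $\omega_ia_ia_i^\top$ over Alice's and Bob's points, and let $H=H_A+H_B$. Then $\lambda I\preceq H_A,H_B\preceq3I$ and $\sum_i\omega_iy_ia_ia_i^\top=H_A-H_B$. The orthogonal projection onto the linear functions is
$$(\Pi\xi)_i=\langle v(\xi),a_i\rangle,\qquad v(\xi)=H^{-1}\sum_j\omega_j\xi_ja_j.$$

**Definition 2 (Balance and discrepancy).** A system is *balanced* if $H_A\preceq CH_B$, $H_B\preceq CH_A$, and every point of either party satisfies $a_i^\top H_A^{-1}a_i\le Cd$ and $a_i^\top H_B^{-1}a_i\le Cd$. Its *discrepancy* is
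$$J=\mathrm{tr}(H_A^{-1}H_B)+\mathrm{tr}(H_B^{-1}H_A)-2d\ \ge0.$$

**Definition 3 (Step and certificate).** Let $\mathrm{gain}(f)=2\langle y,f\rangle-\|f\|^2$. A *step* is a public function $f$ with $f(0)=0$ and $\mathrm{gain}(f)\ge\kappa$. A *certificate* is a public function $\vartheta:\mathbb R^d\to[0,4R]$ with $\|\vartheta\|_1\le6c$ such that
$$\langle y,u\rangle\le\langle\vartheta,|u|\rangle\quad\text{for every linear function }u. \tag{2}$$

## III. Distributed Learning with Subquadratic Communication

### A. Covariance Matching and Rescaling

A linear function may fail to be a step even though the data are separable, because a few points can carry almost all of the total margin. A certificate locates part of that margin. By (2), shrinking each point in proportion to $\vartheta/R$ reduces the total margin by a fraction of order $1/R$, while a typical point shrinks much less. This can happen only $O(R\log(4/\gamma))$ times. There can also be only $O(R)$ steps. It therefore suffices to find a step or a certificate with $\tilde O(d)$ bits.

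If $J$ is much larger than $d/R$, we find a quadratic step. Otherwise each party's covariance predicts the other's messages so well that a coarse application of $\Pi$ costs only $\tilde O(d/R)$ bits. We can then afford $R$ iterations of an accelerated method.

The function $|\Pi y|$ already satisfies (2). When $\Pi y$ is not a step, its values are at most about $\sqrt{d/R}$. The accelerated method lowers this bound by a factor $R$, and a certificate needs values of order $R$. The resulting condition $\sqrt{d/R}\lesssim R^2$ explains the choice $R\approx d^{1/5}$.

### B. Boosting with Covariance Matching and Rescaling (BCMR)

The protocol maintains a public score $F:\mathbb B\to[-1,1]$ and a public scale $b:\mathbb B\to(0,1]$. Let $U_0=\{x:|F(x)|\le\frac12\}$. We use three subroutines, which are constructed in the Appendix.

**Lemma 1 (Balance).** *With $\tilde O(d)$ bits, the parties find public sets $N_A,N_B\subseteq U_0$ and a public function $m:\mathbb B\to[0,1]$ such that:*

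- *$m=0$ outside $U_0$, and $m=1$ on $U=U_0\setminus(N_A\cup N_B)$;*
- *$\pi_A(N_A)\le c$ and $\pi_B(N_B)\le c$;*
- *with high probability, the system with $a(x)=\sqrt{m(x)}\,b(x)\,x$ is balanced.*

**Lemma 2 (Match).** *In a balanced system, there is a protocol of $\tilde O(d)$ bits that returns a step or nothing. With high probability, it returns nothing only if $J=\tilde O(d/R)$.*

**Lemma 3 (Solve).** *In a balanced system, there is a protocol of $\tilde O(d+RJ)$ expected bits that, with high probability, returns a step or a certificate.*

**Algorithm 1: BCMR**

Set $F=0$ and $b=1$, and repeat the following.

1. Run Balance, and form the system with $a(x)=\sqrt{m(x)}\,b(x)\,x$.
2. Compare the edges of $F$, $-\mathbf 1_{N_A}$ and $\mathbf 1_{N_B}$ with $c$. If a comparison accepts, return that function.
3. Run Match. If it returns nothing, run Solve.
4. If a step $f$ was found, set $F\leftarrow\mathrm{clip}(F+\frac12f\circ a)$.
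5. If a certificate $\vartheta$ was found, let $\psi=4(\vartheta\circ a)\mathbf 1_{U_0}+\mathbf 1_{\mathbb B\setminus U}$ and set $b\leftarrow b\,\big(1-\frac{\psi}{34R}\big)$.

### C. Communication Analysis

#### 1) Main Results

**Theorem 4 (BCMR edge).** *Assume (1). With high probability, BCMR returns a public function with values in $[-1,1]$ and edge at least $c$ within $O(R\log(4/\gamma))$ iterations. Its expected cost is $\tilde O(d^{6/5})$ bits.*

Boosting this edge gives our main result. The next two theorems allow both parties to hold points of both labels.

**Theorem 5 (Consistent classification).** *For every $\delta\in(0,1)$ there is a two-party protocol that sends at most*
$$d^{6/5}\,\mathrm{polylog}(nd/\gamma)\,\log(2/\delta)$$
*bits and has the following property. For every sample satisfying (1), and every division of it between the parties, with probability at least $1-\delta$ the protocol outputs a public classifier that is correct on all $n$ points.*

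**Theorem 6 (PAC learning).** *Let Alice and Bob have sample access to distributions $\mathcal D_A$ and $\mathcal D_B$ on $\mathbb B\times\{-1,1\}$. Suppose that one unit vector has margin at least $\gamma$ almost surely under both. Then $d^{6/5}\,\mathrm{polylog}(d/(\gamma\epsilon\delta))$ bits suffice to find, with probability at least $1-\delta$, a public classifier with error at most $\epsilon$ under each distribution.*

**Remark 1.** For $\gamma\le d^{-1/2}$ and $n\ge d$, at least $\Omega(d)$ bits are necessary, since Alice may hold $e_1,\dots,e_d$ with arbitrary labels. The optimal exponent therefore lies in $[1,6/5]$.

## IV. Conclusion

We have shown that halfspaces with any inverse-polynomial margin can be learned from distributed data with $d^{6/5}$ bits, up to logarithmic factors. A difference between the local covariance matrices can be used for classification, and their agreement can be used for compression. An extension to more than two parties is given in the Appendix. It remains open whether nearly linear communication is possible. It is also open whether our bound can be achieved when the output must be a halfspace, or with polynomial local computation, since the decoder in Lemma 7 takes exponential time.

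## References

[1] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, "Distributed learning, communication complexity and privacy," *COLT*, 2012.

[2] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian, "Efficient protocols for distributed classification and optimization," *ALT*, 2012.

[3] D. Kane, R. Livni, S. Moran, and A. Yehudayoff, "On communication complexity of classification problems," *COLT*, 2019.

[4] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Near optimal distributed learning of halfspaces with two parties," *COLT*, 2021.

[5] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[7] Z. Ji, N. Srebro, and M. Telgarsky, "Fast margin maximization via dual acceleration," *ICML*, 2021.

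[8] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[9] R. E. Schapire and Y. Singer, "Improved boosting algorithms using confidence-rated predictions," *Machine Learning*, 1999.

[10] J. H. Friedman, "Greedy function approximation: A gradient boosting machine," *Annals of Statistics*, 2001.

[11] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, 1998.

[12] Y. Dong, S. Hopkins, and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," *NeurIPS*, 2019.

[13] I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas, "Streaming algorithms for high-dimensional robust statistics," *ICML*, 2022.

[14] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Transactions on Information Theory*, 2014.

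[15] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, 2006.

[16] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[17] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming*, 2015.

[18] P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," *STOC*, 2011.

[19] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *Journal of Computer and System Sciences*, 2003.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 1996.

[21] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

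---

# Appendix

## V. Mathematical Preliminaries

The first lemma is the sampling protocol of [14], written for densities.

**Lemma 7.** *Suppose the sender knows a density $p$ on $\mathbb R^d$ and the receiver knows a positive density $q$. There is a protocol in which the sender obtains $X\sim p$, the receiver outputs $X$ except with probability $\delta$, and the expected number of bits is $O(\mathrm{KL}(p\|q)+\log(2/\delta))$.*

*Proof.* The parties share a unit-intensity Poisson process of points $(x,h,t)\in\mathbb R^d\times\mathbb R_+^2$. Each point carries an independent infinite string of random bits. Among the points with $h\le p(x)$, the sender selects the one with smallest $t$. Its position $X$ has density $p$, and its time is exponential with mean $1$. She declares failure if this time exceeds $t_0=\ln(2/\delta)$, which has probability $\delta/2$.

Let $r=\lceil\log_2(4t_0/\delta)\rceil$. By stage $j=0,1,\dots$, she has revealed the first $2j+r$ bits of her string. The receiver inspects the points with $t\le t_0$ and $h\le2^jq(x)$. He outputs a matching point if there is one, and sends one bit to say whether he has stopped.

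Stage $j$ inspects $2^jt_0$ points in expectation. The probability of any false match is therefore at most $\sum_j2^jt_02^{-2j-r}\le\delta/2$. The protocol stops by stage $\lceil\log_2^+(p(X)/q(X))\rceil$. Finally, $E\ln^+(p/q)\le\mathrm{KL}(p\|q)+1$, because $p\ln(q/p)\le q$. ∎

**Lemma 8.** *Let $V$ be a matrix with $d$ rows. Suppose that, for any shared sign vector $g$, the parties can make $Vg$ public to Euclidean accuracy $1/4$ with $\tilde O(d)$ bits. Fix at most $n+2d$ points of $\mathbb B$. With $\tilde O(d)$ bits the parties obtain a public function $\hat\tau\ge0$ that, with high probability, satisfies at all of these points*
$$\|V^\top a\|^2\le\hat\tau(a)\le8\|V^\top a\|^2+1.$$

*Proof.* Draw $O(\Lambda)$ uniform sign vectors $g$, and let $\tau_0(a)$ be the average of $\langle Vg,a\rangle^2$. By the Johnson–Lindenstrauss lemma [19], with high probability $\tau_0(a)$ is within a factor $2$ of $\|V^\top a\|^2$ at all the points. Let $\tau_1$ be the same average formed with the public approximations, so that $|\sqrt{\tau_1}-\sqrt{\tau_0}|\le\frac14$ on $\mathbb B$. Then $\hat\tau=2(\sqrt{\tau_1}+\frac14)^2$ lies between $2\tau_0$ and $4\tau_0+1$. ∎

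**Lemma 9.** *Let the system be balanced, and let each party know its own entries of a vector $\xi$.*

*(a) If $\|\xi\|$ and $1/\zeta$ are at most $e^{O(\Lambda)}$, then $v(\xi)$ can be made public to Euclidean accuracy $\zeta$ with $\tilde O(d)$ bits.*

*(b) If $\|\xi\|^2\le4R$, then with $\tilde O(1+J+d/R)$ expected bits each party obtains its entries of a vector $\tilde u$ that satisfies $\|\tilde u-\Pi\xi\|_\infty\le R$ with high probability.*

*Proof.* Let $\mu_A$ and $\mu_B$ be the sums of $\omega_i\xi_ia_i$ over Alice's and Bob's points. Let $s=1/(1+C)$ and $v_0=0$. For a noise level $\sigma>0$, iterate as follows, using Lemma 7 for both messages.

- Bob sends $r_k\sim\mathcal N(\mu_B-H_Bv_k,\ \sigma^2H_B)$. Alice decodes with $\mathcal N(-H_Av_k,\ \sigma^2H_A)$.
- Alice sends $t_k\sim\mathcal N(H_A^{-1}(\mu_A+r_k),\ \sigma^2H_A^{-1})$. Bob decodes with $\mathcal N(H_B^{-1}r_k,\ \sigma^2H_B^{-1})$.
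- Both set $v_{k+1}=(1-s)v_k+st_k$.

We analyze the process in which decoding always succeeds. It agrees with the real process up to the first failure.

Change coordinates so that $H_A=I$, and write $S$ for $H_B$ in these coordinates. Then $C^{-1}I\preceq S\preceq CI$, $\|a_i\|^2\le Cd$, and
$$\|S^{1/2}-S^{-1/2}\|_F^2=J,\qquad\|S-I\|_F^2\le CJ. \tag{3}$$
By Cauchy–Schwarz, $\|\mu_A\|\le\|\xi\|$ and $\|\mu_B\|\le\sqrt C\|\xi\|$. Also $\|v(\xi)\|\le\|\Pi\xi\|\le\|\xi\|$.

*Accuracy.* Let $Q=I-s(I+S)$, so that $0\preceq Q\preceq(1-s)I$. The iteration reads
$$v_{k+1}=Qv_k+s(\mu_A+\mu_B)+sn_k,$$
with independent $n_k\sim\mathcal N(0,\sigma^2(I+S))$. Hence $v_k$ is Gaussian, with
$$Ev_k=(I-Q^k)v(\xi),\qquad \mathrm{Cov}(v_k)\preceq s^2\sigma^2(I+S)(I-Q)^{-1}\preceq\sigma^2I. \tag{4}$$
Take $\sigma^2=R^2/(K'Cd\Lambda)$ for a large constant $K'$. After $k=O(C\Lambda)$ iterations, set $\tilde u_i=\langle v_k,a_i\rangle$. Each entry has bias at most $\sqrt{Cd}\,(1-s)^k\|\xi\|\le R/2$ and variance at most $R^2/(K'\Lambda)$. A union bound gives the accuracy claimed in (b).

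*Cost.* The two Kullback–Leibler divergences between $\mathcal N(0,I)$ and $\mathcal N(0,S)$ sum to $J/2$, and the same holds for $S^{-1}$. Given the past, the divergences of the two messages are therefore at most
$$\frac J2+\frac{\|\mu_B-(S-I)v_k\|^2}{2\sigma^2}\qquad\text{and}\qquad\frac J2+\frac{\|S^{1/2}\mu_A+(S^{1/2}-S^{-1/2})r_k\|^2}{2\sigma^2}.$$
By (4), we have $\|Ev_k\|\le\|\xi\|$, $\|Er_k\|\le2C\|\xi\|$ and $\mathrm{Cov}(r_k)\preceq2C^2\sigma^2I$. For any matrix $M$ and random vector $Z$,
$$E\|MZ\|^2\le\|M\|_{\rm op}^2\|EZ\|^2+\|M\|_F^2\,\|\mathrm{Cov}(Z)\|_{\rm op}.$$
Together with (3), this bounds both expected divergences by $O(C^3)(J+\|\xi\|^2/\sigma^2)=\tilde O(J+d/R)$. Lemma 7 now gives (b).

For (a), run the same iteration with $\sigma=0$ and send rounded vectors directly. The error contracts by a factor $1-s$ in each iteration. Each rounding adds at most $e^{O(\Lambda)}$ times the rounding accuracy. Thus $\tilde O(1)$ iterations with $\tilde O(1)$ bits per coordinate suffice. ∎

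## VI. Proofs for the BCMR Protocol

We derive the theorems from Lemmas 1–3, and then prove these lemmas.

### A. Proof of Theorem 4

Assume that no subroutine fails. We bound the number of steps and the number of certificates.

*Steps.* Let $\mathcal L(F)=\sum_i\pi_i(y_i-F(x_i))^2$, so that $\mathcal L(0)\le1$. For a step $f$, the function $f\circ a$ vanishes outside $U_0$. On $U_0$ we have $\pi_i(y_i-F(x_i))=\omega_iy_i$ and $\pi_i\le2\omega_i$. Hence
$$\mathcal L(F+\tfrac12f\circ a)\le\mathcal L(F)-\langle y,f\rangle+\tfrac12\|f\|^2\le\mathcal L(F)-\kappa/2.$$
Clipping does not increase $\mathcal L$. There are thus at most $2/\kappa=O(R)$ steps, and $\mathcal L(F)\le\mathcal L(0)$ throughout.

*The mass outside $U$.* Consider an iteration that does not return in line 2. All three edges are then less than $2c$. Expanding $\mathcal L(F)\le\mathcal L(0)$ gives $\sum_i\pi_iF(x_i)^2\le4c$, so $\pi(\mathbb B\setminus U_0)\le16c$. The edge of $-\mathbf 1_{N_A}$ is $\pi_B(N_A)-\pi_A(N_A)$, so $\pi(N_A)\le4c$. Likewise $\pi(N_B)\le4c$. Therefore $\pi(\mathbb B\setminus U)\le24c$. Whenever line 5 is executed, we have
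$$0\le\psi\le17R,\qquad\sum_i\pi_i\psi(x_i)\le8\|\vartheta\|_1+24c\le72c\le\tfrac18. \tag{5}$$

*Certificates.* Let $\gamma_i=y_i\langle w^*,x_i\rangle\in[\gamma,1]$, and define
$$\Phi=\sum_i\pi_ib(x_i)\gamma_i\le1.$$
Apply (2) to $u(a)=\langle w^*,a\rangle$. Every term of $\langle y,u\rangle$ is nonnegative, and $m=1$ on $U$. The auxiliary points contribute at most $\nu\|\vartheta\|_1\le\nu$ to the right side. We obtain
$$\frac12\sum_{x_i\in U}\pi_ib(x_i)\gamma_i\le2\sum_{x_i\in U_0}\pi_ib(x_i)\gamma_i\vartheta(a_i)+\nu.$$
It follows that $\Phi\le\sum_i\pi_ib(x_i)\gamma_i\psi(x_i)+2\nu$. The value $\Phi'$ after line 5 thus satisfies
$$\Phi'-2\nu\le\Big(1-\frac1{34R}\Big)(\Phi-2\nu).$$
After $N$ certificates, this gives $\Phi\le q^2+2\nu$, where $q=e^{-N/(68R)}$.

On the other hand, $-\ln(1-t)\le2t$ on $[0,\frac12]$. So (5) gives $\sum_i\pi_i\ln(1/b(x_i))\le N/(136R)$. The total mass of $\pi$ is at least $\frac12$, and Jensen's inequality gives $\Phi\ge\gamma q/2$. Hence
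$$q(\gamma/2-q)\le2\nu=\gamma^2/64.$$
For $N=\lceil68R\ln(4/\gamma)\rceil$ we have $\gamma/8\le q\le\gamma/4$, and the left side is at least $\gamma^2/32$. This value of $N$ is therefore never reached.

The protocol thus returns within $O(R\log(4/\gamma))$ iterations, and an accepted comparison guarantees an edge of at least $c$. Solve is run only when $J=\tilde O(d/R)$, so every iteration has expected cost $\tilde O(d)$. Since $R=\tilde O(d^{1/5})$, the total is $\tilde O(d^{6/5})$. A union bound over the subroutine calls completes the proof. ∎

### B. Proof of Theorem 5

Suppose first that Alice holds the positive points and Bob the negative points. We apply boosting [9]. Maintain a public function $G$, initially zero, and let $Z=\sum_ie^{-y_iG(x_i)}$. In each round, the parties agree on a number $Z'\in[Z,2Z]$ and run BCMR with $\pi_i=e^{-y_iG(x_i)}/Z'$. They add $c/2$ times its output to $G$.

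Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, each round multiplies $Z$ by at most $1-c^2/4$. After $\lceil4c^{-2}\ln(2n)\rceil$ rounds we have $Z<1$, so $\mathrm{sign}(G)$ is correct on every point.

The expected cost is $\tilde O(d^{6/5})$. Stop the run if it exceeds ten times this bound. By Markov's inequality and a union bound, the run succeeds with probability at least $\frac12$. The parties can check the output with two bits. Hence $\lceil\log_2(4/\delta)\rceil$ independent runs reduce the failure probability to $\delta/4$.

In general, for each pair $(j,k)\in\{A,B\}^2$, find a classifier $h_{jk}$ that separates the positive points of party $j$ from the negative points of party $k$. If $j=k$, that party simulates both roles and sends the transcript. If either set is empty, use a constant classifier. Output
$$h=\max_j\min_kh_{jk}. \tag{6}$$
A positive point of party $j$ has $h_{jk}=1$ for all $k$. A negative point of party $k$ has $h_{jk}=-1$ for all $j$. So $h$ is correct on every point. ∎

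### C. Proof of Theorem 6

Each party draws $n/2$ examples, and they apply Theorem 5 with failure probability $\delta/2$. If that protocol sends at most $M$ bits, it has at most $2^{M+1}$ possible outputs. A fixed classifier with error greater than $\epsilon$ under one of the distributions is consistent with the sample with probability at most $e^{-\epsilon n/2}$. It suffices that $2^{M+1}e^{-\epsilon n/2}\le\delta/2$. Since $M$ grows polylogarithmically in $n$, this holds for some $n=\epsilon^{-1}d^{6/5}\,\mathrm{polylog}(d/(\gamma\epsilon\delta))$. ∎

### D. Proof of Lemma 1

Write $\bar x=b(x)x$. For $Y\subseteq U_0$, let $H_A(Y)$ be $\lambda I$ plus the sum of $\omega_i\bar x_i\bar x_i^\top$ over Alice's sample points in $Y$. Define $H_B(Y)$ in the same way. Set
$$k=\lceil\log_2(2d)\rceil,\quad r_0=\big\lceil\log_2\big(d(3/\lambda)^{2k+1}\big)\big\rceil,\quad \ell=\lceil\log_2(3/\lambda)\rceil,$$
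$$\beta=\frac{c}{2\ell(r_0+1)},\quad C_0=\frac{200}\beta,\quad C=4C_0.$$

*A one-sided filter.* Fix a public set $Y_0\subseteq U_0$, and let $P=H_A(Y_0)$. We construct a public set $Y\subseteq Y_0$ such that
$$H_B(Y)\preceq C_0P,\qquad\bar x_i^\top P^{-1}\bar x_i\le C_0d\ \text{ for every sample point }x_i\in Y. \tag{7}$$
Alice's points in $Y_0\setminus Y$ will have $\omega$-weight at most $(r_0+1)\beta$. The filter uses matrix powers, as in [13].

Start from $Y=Y_0$. In one stage, define
$$\Sigma=P^{-1/2}H_B(Y)P^{-1/2},\qquad X=\mathrm{tr}\,\Sigma^{2k},\qquad\tau(x)=\|\Sigma^kP^{-1/2}\bar x\|^2.$$
The parties can apply $V=P^{-1/2}\Sigma^k=(P^{-1}H_B(Y))^kP^{-1/2}$ to a sign vector by exchanging $O(k)$ vectors with $O(\Lambda^2)$ bits per coordinate. Lemma 8 therefore gives a public function $\hat\tau$ with $\tau\le\hat\tau\le8\tau+1$ on all sample points.

Alice computes $t=1+\sum\omega_i\hat\tau(x_i)$, where the sum is over her sample points in $Y_0$. She announces a power of two $t'\in[t,2t]$, and the set $\{\hat\tau>t'/\beta\}$ is removed from $Y$. By Markov's inequality, she loses weight at most $\beta$.

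Her points satisfy $\sum\omega_i\tau(x_i)\le X$, so $t\le8X+3$. Every surviving sample point of either party thus has
$$\tau(x_i)\le16(X+1)/\beta. \tag{8}$$
Let $\Sigma'\preceq\Sigma$ be the matrix after the removal. By (8) and $\lambda P^{-1}\preceq I$,
$$\mathrm{tr}(\Sigma'\Sigma^{2k})\le32(X+1)/\beta+X\le33(X+1)/\beta.$$
If $e$ is a unit eigenvector of $\Sigma'$ with eigenvalue $s$, then Jensen's inequality gives $e^\top\Sigma^{2k}e\ge(e^\top\Sigma e)^{2k}\ge s^{2k}$. Hence $\mathrm{tr}\,(\Sigma')^{2k+1}\le\mathrm{tr}(\Sigma'\Sigma^{2k})$.

Let $D=(\mathrm{tr}\,\Sigma^{2k+1})^{1/(2k+1)}$. Hölder's inequality gives $X\le2D^{2k}$. If $D\ge C_0$, it follows that
$$\mathrm{tr}\,(\Sigma')^{2k+1}\le\frac{99}{\beta}D^{2k}\le\frac12\,\mathrm{tr}\,\Sigma^{2k+1}.$$
This trace never increases and starts at most $d(3/\lambda)^{2k+1}$. After $r_0$ stages we therefore have $D\le C_0$, which gives the first part of (7). One further stage, with $k$ replaced by $0$, has $X=d$. By (8), it gives the second part.

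*Geometric averaging.* Given $U_j$, apply the filter with $Y_0=U_j$. Apply it also with the roles of the parties exchanged, and let $U_{j+1}$ be the intersection of the two results. Do this for $j=0,\dots,\ell-1$.

Let $N_A$ be the union of the sets removed by Alice's filters, and define $N_B$ likewise. Then $U=U_\ell$, and
$$\pi_A(N_A),\ \pi_B(N_B)\le2\ell(r_0+1)\beta=c.$$

Let $p_0=2^{-\ell}$, and let $p_j=2^{j-1-\ell}$ for $1\le j\le\ell$. These numbers sum to $1$, and $p_j\le2p_{j-1}$. Define $m=\sum_jp_j\mathbf 1_{U_j}$. The resulting system has $H_A=\sum_jp_jH_A(U_j)$ and $H_B=\sum_jp_jH_B(U_j)$. Since $p_0H_B(U_0)\preceq\lambda I\preceq H_A$, (7) gives
$$H_B\preceq H_A+C_0\sum_{j\ge1}p_jH_A(U_{j-1})\preceq(1+2C_0)H_A.$$

For a sample point $x_i\in U_0$, let $j$ be the last index with $x_i\in U_j$. If $j\ge1$, then $m(x_i)\le4p_{j-1}$ and $H_A\succeq p_{j-1}H_A(U_{j-1})$, so (7) gives $a_i^\top H_A^{-1}a_i\le4C_0d$. If $j=0$, then $a_i^\top H_A^{-1}a_i\le p_0/\lambda\le1$. An auxiliary point has $a_i^\top H_A^{-1}a_i\le\nu^2/\lambda=d$.

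The same bounds hold with $A$ and $B$ exchanged, so the system is balanced. There are $\tilde O(1)$ stages, each of cost $\tilde O(d)$. ∎

### E. Proof of Lemma 2

Each party computes its own Cholesky factorization, $H_A=L_AL_A^\top$ or $H_B=L_BL_B^\top$. For a shared uniform sign vector $g$, let
$$g_A=L_A^{-\top}g,\qquad g_B=L_B^{-\top}g,\qquad f(a)=\langle g_B,a\rangle^2-\langle g_A,a\rangle^2.$$
This is the triangular coupling used in the proof of Talagrand's transportation inequality [20].

*Correlation.* We have
$$\langle y,f\rangle=g_B^\top(H_A-H_B)g_B-g_A^\top(H_A-H_B)g_A,$$
whose expectation is $\mathrm{tr}[(H_B^{-1}-H_A^{-1})(H_A-H_B)]=J$. A polynomial $X$ of degree two in independent signs satisfies $EX^4\le81(EX^2)^2$, by Bonami's lemma [21]. The Paley–Zygmund inequality then shows that $|\langle y,f\rangle|\ge J/2$ with probability at least $1/144$.

*Norm.* The matrix $T=L_B^\top L_A^{-\top}$ is triangular with positive diagonal. It satisfies $\|T\|_F^2+\|T^{-1}\|_F^2=J+2d$. Therefore
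$$E\,(g_A-g_B)^\top H(g_A-g_B)=\|T-I\|_F^2+\|T^{-1}-I\|_F^2=J+4d-2\sum_j\big(T_{jj}+T_{jj}^{-1}\big)\le J.$$
By Markov's inequality, this quadratic form is at most $1000J$ with probability at least $0.999$. By balance and Hoeffding's inequality, $\max_i\langle g_A+g_B,a_i\rangle^2=O(C\Lambda d)$ with probability at least $0.999$. Since $f(a)=\langle g_B-g_A,a\rangle\langle g_B+g_A,a\rangle$, these two events imply $\|f\|^2\le C_1dJ/4$, for a known $C_1=O(C\Lambda)$.

With probability at least $1/250$, all three events hold. Then one of the two choices $t=\pm2/(C_1d)$ gives
$$\mathrm{gain}(tf)\ge\frac{2J}{C_1d}-\frac{J}{C_1d}=\frac J{C_1d}.$$

*The protocol.* The parties announce $g_A$ and $g_B$ with $O(\Lambda)$ bits per coordinate. Both vectors have norm at most $\sqrt{d/\lambda}$, so this precision can be chosen to change the two gains by at most $\kappa$. They compare both gains with $\kappa$, and return a function if its comparison accepts. They repeat this with $O(\Lambda)$ independent sign vectors.

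Any returned function is a step. If $J\ge3C_1\kappa d$, then each repetition returns one with probability at least $1/250$. Since $3C_1\kappa d=\tilde O(d/R)$, the lemma follows. ∎

### F. Proof of Lemma 3

For a vector $\xi$ indexed by the system, define
$$G(\xi)=\tfrac12\|\xi\|^2-\tfrac12\|\Pi(y+\xi)\|^2,\qquad\Gamma(\xi)=-2G(\xi)-2\|\xi\|_1.$$
The Hessian of $G$ is $I-\Pi$, so $G$ is convex and $1$-smooth.

Let $u=\Pi(y+\xi)$. Since $\|u\|^2=\langle y+\xi,u\rangle$, we have
$$\Gamma(\xi)=2\langle y,u\rangle-\|u-\xi\|^2-2\|\xi\|_1.$$
For fixed $u$, the right side is largest at $\xi=\mathrm{soft}_1(u)$. As $|y_i|\le1$, this gives
$$\Gamma(\xi)\le\mathrm{gain}\big(\mathrm{clip}(\Pi(y+\xi))\big). \tag{9}$$

*The iteration.* We apply the accelerated method of [15], [16] to $G+2R\|\cdot\|_1$. Each party stores its own entries of the iterates. Let $\alpha_t=t/2$ and $W_t=\sum_{s\le t}\alpha_s=t(t+1)/4$, so that $\alpha_t^2\le W_t$. Start from $\xi_0=z_0=0$. For $t=1,\dots,R$, do the following.

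1. Set $\eta_t=(W_{t-1}\xi_{t-1}+\alpha_tz_{t-1})/W_t$.
2. Use Lemma 9(b) to obtain $\tilde u_t$ with $\|\tilde u_t-u_t\|_\infty\le R$, where $u_t=\Pi(y+\eta_t)$.
3. Set $z_t=\mathrm{soft}_{2R\alpha_t}\big(z_{t-1}+\alpha_t(\tilde u_t-\eta_t)\big)$ and $\xi_t=(W_{t-1}\xi_{t-1}+\alpha_tz_t)/W_t$.
4. Compare $\|z_t\|^2$ with $3\kappa W_t$, and stop if the comparison accepts.

Each $\eta_t$ is a convex combination of $z_0,\dots,z_{t-1}$. The stopping rule therefore gives $\|\eta_t\|^2\le6\kappa W_R\le R$. Thus $\|y+\eta_t\|^2\le4R$, and Lemma 9(b) applies. The loop costs $\tilde O(R+RJ+d)=\tilde O(d+RJ)$ expected bits. All iterates have norm $O(R^2)$.

*The descent inequality.* Let $\phi_t=u_t-\eta_t=-\nabla G(\eta_t)$. The tangent of $G$ at $\eta_t$ is
$$l_t(z)=-\tfrac12\|\phi_t\|^2-\langle\phi_t,z\rangle.$$
Smoothness, convexity and $\alpha_t^2\le W_t$ give
$$W_tG(\xi_t)\le W_{t-1}G(\xi_{t-1})+\alpha_tl_t(z_t)+\tfrac12\|z_t-z_{t-1}\|^2. \tag{10}$$
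The vector $z_t$ minimizes the $1$-strongly convex function
$$z\mapsto\tfrac12\|z-z_{t-1}\|^2-\alpha_t\langle\tilde u_t-\eta_t,z\rangle+2R\alpha_t\|z\|_1.$$
The penalty absorbs the communication error, because $|\langle\tilde u_t-u_t,z\rangle|\le R\|z\|_1$. Hence, for every $z$,
$$\alpha_t\big(l_t(z_t)+R\|z_t\|_1\big)+\tfrac12\|z_t-z_{t-1}\|^2\le\alpha_t\big(l_t(z)+3R\|z\|_1\big)+\tfrac12\|z-z_{t-1}\|^2-\tfrac12\|z-z_t\|^2. \tag{11}$$

Add (10) and (11), and sum over the iterations. Use $W_t\|\xi_t\|_1\le\sum_{s\le t}\alpha_s\|z_s\|_1$ and $2R-2\ge R$. With $\bar\phi=W_t^{-1}\sum_{s\le t}\alpha_s\phi_s$, we obtain
$$\sum_{s\le t}\alpha_s\big(\|\phi_s\|^2+R\|z_s\|_1\big)+\|z-z_t\|^2\le W_t\Gamma(\xi_t)-2W_t\big(\langle\bar\phi,z\rangle-3R\|z\|_1\big)+\|z\|^2.$$
Let $\rho=\mathrm{soft}_{3R}(\bar\phi)$, which satisfies $\langle\bar\phi,\rho\rangle-3R\|\rho\|_1=\|\rho\|^2$. The choices $z=0$ and $z=W_t\rho$ give, respectively,
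$$\sum_{s\le t}\alpha_s\big(\|\phi_s\|^2+R\|z_s\|_1\big)+\|z_t\|^2\le W_t\Gamma(\xi_t),\qquad W_t\|\rho\|^2\le\Gamma(\xi_t). \tag{12}$$

*Returning a step.* Let $t$ be the last iteration. By Lemma 9(a), the parties make public a vector $v$ within distance $\kappa/16$ of $v(y+\xi_t)$. Let $f(a)=\mathrm{clip}(\langle v,a\rangle)$. By (9), $\mathrm{gain}(f)\ge\Gamma(\xi_t)-\kappa$. They compare $\mathrm{gain}(f)$ with $\kappa$, and return $f$ if the comparison accepts.

Otherwise $\Gamma(\xi_t)<3\kappa$. By (12), the loop did not stop early, so $t=R$. Since $\alpha_s\ge\frac12$ and $R^2/4\le W_R\le R^2/2$, (12) gives
$$\sum_s\|\phi_s\|^2\le3\kappa R^2,\qquad\sum_s\alpha_s\|z_s\|_1\le\tfrac32\kappa R,\qquad\|\rho\|^2\le\frac{12\kappa}{R^2}\le R^{-3}. \tag{13}$$
We have $\eta_1=0$. For $s\ge2$, the inequality $\alpha_s\le2\alpha_{s-1}$ gives $\|\eta_s\|_1\le3W_s^{-1}\sum_{j<s}\alpha_j\|z_j\|_1$. As $\sum_{s\ge2}W_s^{-1}\le2$, we conclude that
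$$\sum_s\|\eta_s\|_1\le9\kappa R. \tag{14}$$

*Returning a certificate.* Let $\chi=\bar\phi-\rho+\Pi\rho$. Every $\phi_s$ has projection $\Pi y$, so $\Pi\chi=\Pi y$. Thus
$$\langle y,u\rangle=\langle\chi,u\rangle\quad\text{for every linear function }u. \tag{15}$$
By balance, (13) and $R^5\ge Cd$, we have $\|\Pi\rho\|_\infty\le\sqrt{Cd}\,\|\rho\|\le R$. Hence $\|\chi\|_\infty\le4R$.

It remains to bound $|\chi|$ by a public function. Let
$$\tau=\sum_{s=1}^Ru_s^2+R(\Pi\rho)^2.$$
We claim that $|\chi_i|\le c+3\tau_i/(cR)$ at every point $i$. There are two cases.

- Suppose $(z_s)_i=0$ for all $s$. Then $\bar\phi_i$ is an average of the values $(u_s)_i$, with weights at most $2/R$. So $|\chi_i|\le|\bar\phi_i|+|(\Pi\rho)_i|\le3\sqrt{\tau_i/R}$, and the claim follows from the AM–GM inequality.
- Otherwise let $s$ be the first index with $(z_s)_i\ne0$. Then $(\eta_s)_i=(z_{s-1})_i=0$, so $|(\tilde u_s)_i|>2R$. Hence $\tau_i\ge R^2$, and the claim follows from $|\chi_i|\le4R$.

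Now $\tau_i=\|V^\top a_i\|^2$, where $V$ has columns $v(y+\eta_1),\dots,v(y+\eta_R)$ and $\sqrt R\,v(\rho)$. The parties can learn their entries of $\rho$ to any accuracy $e^{-O(\Lambda)}$ by applying Lemma 9(a) to $y+W_R^{-1}\sum_s\alpha_s\eta_s$. The map $v$ is linear and has norm at most $\lambda^{-1/2}$. Each product $Vg$ therefore takes one more application of Lemma 9(a).

Lemma 8 gives a public function $\hat\tau$ with $\tau\le\hat\tau\le8\tau+1$ on the system. The parties return
$$\vartheta=\min\Big\{4R,\ c+\frac{3\hat\tau}{cR}\Big\}.$$
Since $\vartheta\ge|\chi|$, (15) implies (2).

Finally, let $\theta=\sum_s|\eta_s|$. Since $u_s=\phi_s+\eta_s$, we have $\tau\le2\sum_s\phi_s^2+R(\Pi\rho)^2+2\theta^2$. Bounding a minimum by a geometric mean gives $\min\{4R,\,48\theta^2/(cR)\}\le14\theta/c$. By (13) and (14),
$$\|\vartheta\|_1\le4c+\frac{12}{cR}+\frac{24}{cR}\cdot7\kappa R^2+\frac{14}c\cdot9\kappa R\le5c+\frac{294\,\kappa R}{c}\le6c.$$
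So $\vartheta$ is a certificate. Everything after the loop costs $\tilde O(d)$ bits. ∎

## VII. More than Two Parties

Suppose the sample is divided among $k$ parties who write on a common blackboard.

**Theorem 10 (Multiparty).** *Under (1), $k^2d^{6/5}\,\mathrm{polylog}(nd/\gamma)\log(2k/\delta)$ bits suffice to find, with probability at least $1-\delta$, a public classifier that is correct on all $n$ points.*

*Proof.* For each ordered pair of parties, apply Theorem 5 to the positive points of the first and the negative points of the second, with failure probability $\delta/k^2$. Every resulting classifier is determined by its transcript, so all parties know it. Combine the classifiers as in (6). ∎
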